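# Exact Lifted Sum-of-Squares Inference in Structured Open Universes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that reasons about an unbounded population cannot write out its knowledge object by object. Ge, Juba and Nilsson proposed a sum-of-squares logic of expectation for this setting. They argued that, at bounded degree and quantifier rank, it can be decided in polynomial time by grounding over a few generic names. We show that this reduction is incomplete, and we prove the intended guarantee by other means for a much larger logic. The objects may carry structure, such as an order, a clustering or a taxonomy. Constraints may be polynomial in the expectations, so independence of events can be stated. Our algorithm builds one finite semidefinite program that is exactly equivalent to the infinite ground program. For finitely bounded homogeneous Ramsey universes we obtain a dichotomy: inference takes polynomial time if the universe has finite VC dimension, and is NP-hard otherwise. Grounding cannot give this result, since over an order it may need a tower-exponential number of names.

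## 1 Introduction

Much of what an agent knows is both uncertain and general. It applies to every person, sensor or moment in time, including those the agent has never observed. Such objects are seldom interchangeable. Moments are ordered, sensors are grouped into sites, and species belong to a taxonomy. A useful logic should let rules refer to this structure, and inference should not have to enumerate the objects.

Ge, Juba and Nilsson [2025] introduced a first-order logic of expectation over infinitely many names that can be compared only for equality. Their main result says that degree-$d$ sum-of-squares inference at quantifier rank $k$ takes polynomial time, because $k$ generic names suffice to find every refutation. That reduction fails already for $k=d=2$ (Example 2). If names are ordered, even refutations with small coefficients can require a number of names that is a tower of $k-2$ exponentials (Theorem 1).

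We therefore lift the infinite semidefinite program directly. Our main result, Theorem 5, finds that a knowledge base is inconsistent whenever it has a degree-$d$ refutation, however many names the refutation uses. For fixed $k$ and $d$, the time is polynomial in the size of the knowledge base and the logarithm of the refutation's total coefficient weight. This establishes the guarantee sought by Ge et al. and extends it in two ways.

- **Structured names.** The names may form any finitely bounded homogeneous Ramsey structure of finite VC dimension. For every such structure of infinite VC dimension, the problem is NP-hard (Theorem 6).
- **Independence.** Constraints may multiply expectations. Ge et al. asked whether reasoning about independence must forfeit tractability. In their proof-theoretic sense it need not: each degree is tractable, and the degrees together are complete (Theorem 2).

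The argument joins three lines of research. The first is optimization over moment polynomials [Klep et al., 2023], from which we take the device of treating expectations as indeterminates. The second is the representation theory of oligomorphic groups [Tsankov, 2012], which explains why an infinite invariant moment matrix has a finite description. The third is uniform definability of types [Chernikov and Simon, 2015], which lets us handle many constants. Our main technical step is to show that the finite description can be computed in polynomial time, by taking connected components of orbits of pairs.

## 2 Related Work

**Probability logics** The closest work is that of Ge et al. [2025], which builds on the logic of expectation of Halpern and Pucella [2007] and the propositional fragment of Juba [2019]. Its reduction to $k$ names is also quoted in later work on implicit learning [Ge et al., 2026]. Klep et al. [2023] give convergent semidefinite hierarchies for polynomials in the moments of finitely many variables. Our Theorem 2 adapts that kind of completeness to countably many.

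**Symmetric semidefinite programs** Symmetry reduction under finite groups is standard [Gatermann and Parrilo, 2004]. For the full symmetric group, programs of size independent of the dimension arise from flag algebras [Razborov, 2007; Raymond et al., 2018] and any-dimensional optimization [Levin and Chandrasekaran, 2025; Debus and Schabert, 2026]. The equality-only case of our program is close in spirit to these. Our groups are more general, and they vary with the constants in the input.

**Computation over infinite structures** Klin et al. [2015] used extreme amenability to obtain invariant solutions of infinite constraint systems, and we use the same argument. Ghosh et al. [2023] solve orbit-finite *linear* programs over equality in polynomial time for fixed dimension. In our setting, invariance still leaves an infinite matrix whose positivity must be tested.

**Oligomorphic groups** Lemma 5 is a kernel form of Tsankov's [2012] classification of unitary representations, specialized to extremely amenable groups. We give a short direct proof. Its use of commuting projections, obtained as weak limits of group elements, follows ideas in Ben Yaacov et al. [2018], Jahel and Tsankov [2022] and Neretin [2023].

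## 3 Background and Notation

### 3.1 Probability Logic over a Structured Universe

**Universe:** The names are the elements of a fixed countably infinite structure $\mathbb U$ with finitely many built-in relations. We call $\mathbb U$ *admissible* if it has the following three properties.

- It is *homogeneous*: every isomorphism between finite substructures extends to an automorphism.
- It is *finitely bounded*: a finite structure embeds in $\mathbb U$ iff it avoids a fixed finite list of forbidden induced substructures.
- It is *Ramsey*. We use the equivalent condition of Kechris et al. [2005] that $\mathrm{Aut}(\mathbb U)$, under pointwise convergence, is *extremely amenable*: each of its continuous actions on a nonempty compact Hausdorff space has a fixed point.

Tuples $\bar c_1,\dots,\bar c_n$ are *shattered* by $\varphi(\bar x;\bar y)$ if the formulas $\varphi(\bar x;\bar c_i)$ take all $2^n$ truth patterns as $\bar x$ varies. The universe has *finite VC dimension* if no atomic formula shatters arbitrarily many tuples. Admissible universes eliminate quantifiers, and Boolean combinations preserve finite VC dimension. The condition is therefore the model-theoretic property NIP.

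Examples of admissible universes of finite VC dimension are $(\mathbb Q,<)$, an ordered set split into infinitely many convex clusters, and the ordered leaves of the generic binary tree [Kechris et al., 2005; Bodirsky, 2015]. The ordered random graph is admissible and has infinite VC dimension.

**Language:** A *term* is an uncertain, real-valued relation symbol applied to variables and constants. For each nonconstant monomial $\mu$ in terms there is a *moment term* $e(\mu)$. Terms and moment terms are independent commuting indeterminates, of degrees $1$ and $\deg\mu$ respectively. Scalars, including $0$, have degree $0$.

We write $\mu$ for a monomial in terms, $q$ for a monomial in moment terms, and $m$ for an arbitrary monomial. The sum of the absolute values of the coefficients of a polynomial $p$ is $\|p\|_1$.

**Knowledge base:** A knowledge base $\Delta$ is a finite set of formulas
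$$\forall\,\Xi\supset g\ge0\qquad\text{or}\qquad\forall\,\Xi\supset h=0 .$$
Here $g$ and $h$ are rational polynomials in terms and moment terms. The guard $\Xi$ is a quantifier-free formula in equality and the built-in relations. The input also specifies the substructure of $\mathbb U$ induced on the finite set $C$ of constants, and $|\Delta|$ is its total bit length.

We say $\Delta$ has *rank* at most $k$ if each formula has at most $k$ variables and each uncertain relation has arity at most $k$. Only relation symbols occurring in $\Delta$ are considered. $\mathrm{GND}(\Delta)$ is the set of constraints obtained by substituting names that satisfy the guards.

**Semantics:** Like Ge et al., we assume an explicit bound on all terms, which we rescale to $[-1,1]$. A *model* is a joint distribution of the ground terms under which $\mathrm{GND}(\Delta)$ holds almost surely, with $e(\mu)$ read as the number $\mathbb E[\mu]$.

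Call $\Delta$ *basic* if each constraint either has no moment terms (a logical constraint) or is affine in moment terms alone (an expectation constraint). The language of Ge et al. consists of basic knowledge bases with equality guards. We cover it by taking $\mathbb U=(\mathbb Q,<)$ and ordering the constants arbitrarily.

**Example 1.** Let the names be sensors, clustered into sites. The Boolean term $F(x)$ says that $x$ fails, and the Boolean term $S$ says that there is a storm. Besides $F(x)^2=F(x)$ and $S^2=S$, assert
$$\begin{aligned}
\forall\,\neg\mathrm{SameSite}(x,y)\supset{}& e(F(x)F(y))-e(F(x))\,e(F(y))=0,\\
\forall\ & e(S\,F(x))-e(S)\,e(F(x))-\varepsilon\ge0 .
\end{aligned}$$
Thus failures at different sites are pairwise independent, with unknown probabilities, and each is correlated with the storm. Example 3 shows that this is inconsistent for every $\varepsilon>0$.

### 3.2 Sum-of-Squares Refutations

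Let $d\ge2$ be even and at least the degree of every formula in $\Delta$. We use two sets of ground polynomials of degree at most $d$.

- The *inequality axioms* $\mathcal I$ are $1$, all $1\pm m$, and all $g$ with $g\ge0$ in $\mathrm{GND}(\Delta)$.
- The *equality axioms* $\mathcal E$ are all $q\cdot(\mu-e(\mu))$, and all $mh$ with $h=0$ in $\mathrm{GND}(\Delta)$.

**Definition 1.** A *degree-$d$ refutation* is a finite identity
$$\sum_i g_ip_i^2+\sum_j r_jf_j=-1,\tag{1}$$
where $g_i\in\mathcal I$, $\deg g_i+2\deg p_i\le d$, $f_j\in\mathcal E$ and $r_j\in\mathbb R$. Its *weight* is $\sum_i\|p_i\|_1^2+\sum_j|r_j|$.

In any model the left side of (1) has nonnegative expectation, so refutations are sound.

### 3.3 The Inference Problem

Even propositional sum-of-squares proofs can need coefficients of exponential bit length [O'Donnell, 2017]. Tractability is therefore stated relative to a bound on the coefficients, as it is by Ge et al.

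**Definition 2.** The problem $\mathrm{SOS}(\mathbb U,k,d)$ takes a knowledge base of rank at most $k$ and a positive integer $B$ in binary. An algorithm must accept if there is a degree-$d$ refutation of weight at most $B$. It must reject if there is no degree-$d$ refutation.

Acceptance always implies that $\Delta$ has no model. The bound $B$ limits neither the number of names nor the number of summands in (1).

## 4 Efficient Reasoning in Structured Open Universes

### 4.1 The Limits of Grounding

**Example 2.** Suppose there is at most one leader, and everyone has a chance of at least $1/n$ of being the leader:
$$\begin{aligned}
&\forall\ \mathrm{Lead}(x)^2-\mathrm{Lead}(x)=0,\\
&\forall\,x\ne y\supset\mathrm{Lead}(x)\mathrm{Lead}(y)=0,\\
&\forall\ e(\mathrm{Lead}(x))-1/n\ge0 .
\end{aligned}$$
The rank is $2$. On $n$ names, a uniformly random leader is a model that is invariant under renaming. On $n+1$ names, put $s=\sum_a\mathrm{Lead}(a)$. The equalities reduce $(1-s)^2$ to $1-s$, and adding the $n+1$ expectation constraints gives $-1/n$. After scaling, this is a degree-2 refutation.

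For $n=2$ this contradicts Theorem 4 of Ge et al. [2025] and the completeness half of their Theorem 5. Their proof checks each ground formula separately, whereas the moment matrix couples arbitrarily many names. Letting $n$ grow shows that no number of names depending only on $k$ and $d$ suffices.

One might hope that a number of names polynomial in the weight would do. Over an order this is far from true. Let $t_0(n)=n$ and $t_{i+1}(n)=2^{t_i(n)}$.

**Theorem 1.** *For every $k\ge3$ and $n\ge2$ there is a knowledge base over $(\mathbb Q,<)$, of rank $k$ and size $O_k(\log n)$, that has a degree-2 refutation of weight at most $2n+1$. Yet its ground instances on any $t_{k-2}(n)$ names have a model.*

The proof is in Appendix A. Our algorithm refutes these knowledge bases in time polynomial in $\log n$.

### 4.2 Satisfiability

**Definition 3.** A *degree-$d$ pseudomodel* is a linear functional $L$ on the ground polynomials of degree at most $d$ such that $L(1)=1$, $L$ vanishes on $\mathcal E$, and $L(gp^2)\ge0$ whenever $g\in\mathcal I$ and $\deg g+2\deg p\le d$.

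The axioms $1\pm m$ force $|L(m)|\le1$.

**Lemma 1.** *$\Delta$ has a degree-$d$ pseudomodel iff it has no degree-$d$ refutation.*

*Proof.* Applying a pseudomodel to (1) gives a contradiction. Conversely, let $D$ be the convex cone of all possible left sides of (1), and suppose $-1\notin D$. The identity map on the scalars is then nonnegative on $D\cap\mathbb R$. Every $p$ of degree at most $d$ satisfies $\|p\|_1+p\in D$, by the axioms $1\pm m$. So the M. Riesz extension theorem extends this map to a linear functional that is nonnegative on $D$. It vanishes on $\mathcal E$ because $\pm\mathcal E\subseteq D$. ∎

Next we check that our system agrees, degree by degree, with the usual one on basic knowledge bases. A *usual* pseudomodel is a functional $\ell$ on polynomials in terms alone, of degree at most $d$. It satisfies $\ell(1)=1$ and the expectation constraints with $e(\mu)=\ell(\mu)$. It also satisfies $\ell(\mu h)=0$ and $\ell(gp^2)\ge0$ for the logical constraints, among which we count $g=1$ and $g=1-\tau^2$ for each term $\tau$.

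**Lemma 2.** *A basic knowledge base has a degree-$d$ pseudomodel iff it has a usual one.*

*Proof.* The restriction of a pseudomodel is a usual one, because $L(e(\mu))=L(\mu)$.

Conversely, let $\ell$ be given. If $\deg\mu+2\deg p\le d$, split $\mu=\mu_1\mu_2$ with $\deg\mu_i+\deg p\le d/2$. The identities
$$2(1\pm\mu)=(\mu_1\pm\mu_2)^2+(1-\mu_1^2)+(1-\mu_2^2),$$
$$1-(\tau_1\cdots\tau_r)^2=\sum_{j\le r}(\tau_1\cdots\tau_{j-1})^2(1-\tau_j^2)$$
show that $\ell((1\pm\mu)p^2)\ge0$. In particular $|\ell(\mu)|\le1$.

Define $L$ by substituting the number $\ell(\mu)$ for each $e(\mu)$ and then applying $\ell$. The substitution preserves products and does not raise degrees. It fixes logical constraints and turns expectation constraints into true numerical statements. It sends $1\pm q\mu$ to $1\pm t\mu$, and $q(\mu-e(\mu))$ to $t(\mu-\ell(\mu))$, for some $|t|\le1$. Hence $L$ satisfies Definition 3. ∎

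**Theorem 2.** *$\Delta$ has a model iff it has no refutation of any degree.*

*Proof.* One direction is soundness. For the other, Lemma 1 gives a pseudomodel of every degree. There are countably many monomials, with values in $[-1,1]$. A subsequence therefore converges pointwise to a functional $L$ that satisfies Definition 3 in all degrees.

Putinar's theorem [1993] concerns a normalized functional on polynomials in finitely many indeterminates $z_i$. Suppose it is nonnegative on all $gp^2$, where $g$ ranges over a finite set containing $1$ and each $1-z_i^2$. Then it is integration against a probability measure on the set where all these $g$ are nonnegative.

Apply this to each finite set of terms and moment terms, treating an equality as two inequalities. A measure on a cube is determined by its moments, so the resulting measures are consistent. Kolmogorov's theorem gives a joint law of all terms and moment terms that represents $L$ and satisfies $\mathrm{GND}(\Delta)$ almost surely.

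Under this law, the vector $\mathbf e$ of moment terms is random. We have $\mathbb E[q(\mu-e(\mu))]=0$ for all $q$, and polynomials in $\mathbf e$ are dense among square-integrable functions of $\mathbf e$. Thus $\mathbb E[\mu\mid\mathbf e]=e(\mu)$ almost surely. Only countably many conditions are involved, so for almost every value of $\mathbf e$ the conditional law of the terms is a model. ∎

### 4.3 Equivalence Classes, Views and Links

From now on $\mathbb U$ is admissible, and $G$ is the group of its automorphisms that fix every constant. The *type* of a tuple is the set of atomic formulas with parameters in $C$ that it satisfies. By homogeneity, types correspond to $G$-orbits of tuples, and there are finitely many of each length.

Open subgroups of an extremely amenable group are extremely amenable [Bodirsky et al., 2013, Lemma 13]. This applies to $G$ and to every open subgroup $V\le G$. We record three facts about such $V$.

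**(G1)** *$V$ has finitely many double cosets, and hence finitely many overgroups in $G$.* Indeed, $V$ contains the stabilizer of a tuple $\bar a$, whose double cosets correspond to types of pairs $(\bar a,\gamma\bar a)$ with $\gamma\in G$.

**(G2)** *$V$ has no proper open subgroup of finite index.* Otherwise $V$ would act on the finite coset space without a fixed point.

**(G3)** *$V$ is its own normalizer.* It has finite index in its normalizer by (G1), and (G2) applies to the normalizer.

Let $X$ be a $G$-set with finitely many orbits and open stabilizers $G_x$. An *orbital* is an orbit of $G$ on $X^2$. There are finitely many orbitals.

**Definition 4.** A *view* is a $G$-invariant equivalence relation $\alpha$ on one orbit of $X$. Views $\alpha$ and $\beta$ are *linked* if there is an equivariant bijection from the classes of $\alpha$ to the classes of $\beta$. The *link* $\Lambda_{\alpha\beta}$ then consists of the pairs $(x,y)$ such that this bijection sends the class of $x$ to the class of $y$.

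A view records part of an object. For increasing pairs $(a,b)$ of rationals, for example, one view records $a$ and another records $b$. Their link relates $(a,b)$ to $(a',b')$ when $a=b'$.

The bijection in Definition 4 is unique, since by (G3) the $G$-set $G/V$ has no nontrivial automorphism. Views on the orbit of $x$ correspond bijectively to overgroups $W\supseteq G_x$: the class of $x$ is $Wx$, and its stabilizer is $W$. Two pointed transitive $G$-sets are isomorphic iff their base points have the same stabilizer. So, if $\alpha$ corresponds to $W$ at $x$ and $\beta$ corresponds to $W'$ at $y$, then
$$\alpha,\beta\text{ are linked and }(x,y)\in\Lambda_{\alpha\beta}\iff W=W'.\tag{2}$$
In that case $\Lambda_{\alpha\beta}=\bigcup_{\gamma\in G}\gamma Wx\times\gamma Wy$.

A link is a union of orbitals, so there might seem to be exponentially many. The next lemma shows that one orbital generates each link. Regard an orbital $O$ as a bipartite graph, and let
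$$\overline O=\bigcup_{n\ge0}O(O^{-1}O)^n$$
relate each left vertex to all right vertices in its connected component.

**Lemma 3.** *The links are exactly the relations $\overline O$, where $O$ is an orbital.*

*Proof.* Let $(x,y)\in O$. The neighbors of a left vertex $\gamma x$ are $\gamma G_xy$, and those of a right vertex $\gamma y$ are $\gamma G_yx$. The component of the edge $(x,y)$ therefore has sides $Wx$ and $Wy$, where $W=\langle G_x,G_y\rangle$. Hence $\overline O$ is the link determined by $x$, $y$ and $W$.

Conversely, take a link determined by $x$, $y$ and some $W\supseteq G_x,G_y$. It suffices to find $\gamma\in W$ with $\langle G_x,G_{\gamma y}\rangle=W$, for then the orbital of $(x,\gamma y)$ generates the link.

Suppose there is none. Assign to each $\gamma\in W$ the groups
$$V=\langle G_x,G_{\gamma y}\rangle\subsetneq W,\qquad V'=\gamma^{-1}V\gamma .$$
Since $V\supseteq G_x$ and $V'\supseteq G_y$, only finitely many pairs $(V,V')$ occur, by (G1). By (G3), all $\gamma$ with the same pair lie in one coset of $V$. So finitely many cosets of proper open subgroups cover $W$. When finitely many cosets cover a group, one of the subgroups has finite index [Neumann, 1954]. This contradicts (G2). ∎

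### 4.4 Lifted Sum-of-Squares

We index the rows of all moment and localizing matrices by the $G$-set
$$X=\{(g,m):\ g\in\mathcal I,\ \deg g+2\deg m\le d\}.$$
Its elements have finitely many forms and mention boundedly many names, so it has finitely many orbits and open stabilizers.

A $G$-invariant functional $L$ is given by one number for each orbit of monomials. It defines an invariant kernel on $X$:
$$K_L\big((g,m),(g',m')\big)=\begin{cases}L(gmm')&\text{if }g=g',\\0&\text{otherwise.}\end{cases}$$
The inequalities of Definition 3 say exactly that $K_L$ is positive semidefinite, meaning that all its finite principal submatrices are.

A symmetric matrix $Z$ indexed by the views of $X$ also defines an invariant kernel:
$$K_Z(x,y)=\sum_{\alpha,\beta\text{ linked}:\ (x,y)\in\Lambda_{\alpha\beta}}Z_{\alpha\beta}.$$

**Definition 5.** The program $\mathrm{LIFT}_d(\Delta)$ asks for an invariant $L$ and a matrix $Z$ such that
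$$L(1)=1,\qquad L(f)=0\ \ (f\in\mathcal E),\qquad K_L=K_Z,\qquad Z\succeq0 .$$
It suffices to impose one equation for each orbit of $\mathcal E$ and each orbital of $X$. This is therefore a finite semidefinite program with rational data.

**Lemma 4.** *If $\mathbb U$ has finite VC dimension, then for each fixed $j$ the types of $j$-tuples can be listed in time polynomial in $|C|$.*

*Proof.* Consider a truth assignment to the atomic formulas in $\bar x=(x_1,\dots,x_j)$ with parameters in $C$. By homogeneity, it is a type iff it consistently describes an extension of $C$ with no forbidden substructure. This is a polynomial-time test. It remains to produce polynomially many candidates that include every type. We may assume $|C|\ge2$.

We use Theorem 15 of Chernikov and Simon [2015]. In an NIP structure, each formula $\varphi(\bar x;\bar y)$ has a formula $\theta_\varphi(\bar y;\bar z)$ with the following property. For every finite $C$ with $|C|\ge2$ and every $\bar a$, some tuple $\bar c$ from $C$ satisfies
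$$\varphi(\bar a;\bar b)\iff\theta_\varphi(\bar b;\bar c)\qquad\text{for all tuples }\bar b\text{ from }C.$$
By quantifier elimination we may take $\theta_\varphi$ quantifier-free, so it can be evaluated from the input. Up to renaming $\bar y$, the number of atomic formulas $\varphi(\bar x;\bar y)$ is a constant. Try every choice of $\bar c$ for each of them, and both truth values for those without parameters. ∎

**Theorem 3.** *Let $\mathbb U$ be admissible and of finite VC dimension. For fixed $k$ and $d$, the program $\mathrm{LIFT}_d(\Delta)$ can be constructed in time polynomial in $|\Delta|$.*

*Proof.* Put $w=k(d+1)$. Each monomial of degree at most $d$, each member of $\mathcal E$ and each member of $X$ arises by substituting a $w$-tuple of names into a *template*. A template is an expression of the same kind in the variables $x_1,\dots,x_w$, built from at most one formula of $\Delta$ and at most $d$ further occurrences of relation symbols. There are polynomially many templates.

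The type of the tuple determines whether the guard and the degree bound hold. The type of two concatenated tuples determines whether two substitutions give the same object.

An orbit of $j$-tuples of objects is thus described by $j$ templates and a type of length $jw$. Two descriptions give the same orbit iff some type of length $2jw$ extends both types and makes corresponding objects equal. By Lemma 4 we can therefore list the orbits of monomials, of $\mathcal E$, and of $X$, $X^2$ and $X^3$, together with the coordinate projections. We can also express each $L(f)$ and each entry of $K_L$ in the unknowns.

Represent an invariant relation on $X$ by the set of orbitals it contains. The orbits of $X^3$ let us compose such relations in polynomial time. The increasing sequence $O(O^{-1}O)^n$ stabilizes within as many steps as there are orbitals. By Lemma 3, this computes all links, and there are at most as many links as orbitals. A link $\Lambda$ goes from the view $\Lambda\Lambda^{-1}$ to the view $\Lambda^{-1}\Lambda$, and every view $\alpha$ occurs as the link $\Lambda_{\alpha\alpha}$. This gives the index set of $Z$ and the entries of $K_Z$. ∎

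If the number of constants is bounded, types can be listed by exhaustive search, and the hypothesis on VC dimension is unnecessary.

**Example 3.** Return to Example 1 with $d=2$, and suppose $(L,Z)$ is feasible. Write $Z$ as a Gram matrix. Let $u_1,u_2,u_3$ be the vectors of the one-class views on the orbits of $(1,F(a))$, $(1,e(F(a)))$ and $(1,S)$.

An orbital that pairs sensors at different sites is a connected bipartite graph. So is an orbital that pairs a sensor with $S$. The only link containing such an orbital is therefore the one between one-class views. Put $\tilde F(a)=F(a)-e(F(a))$. For $a$ and $b$ at different sites, the program gives
$$\|u_1-u_2\|^2=L(\tilde F(a)\tilde F(b))=0,\qquad\langle u_1-u_2,u_3\rangle=L(S\tilde F(a))\ge\varepsilon .$$
This is impossible. The dimension of the program does not depend on $\varepsilon$.

### 4.5 Soundness and Completeness

We first show that the finite matrix $Z$ captures positivity of the infinite kernel exactly.

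**Lemma 5.** *A symmetric $G$-invariant kernel $K$ on $X$ is positive semidefinite iff $K=K_Z$ for some $Z\succeq0$.*

*Proof.* Being linked partitions the views into *blocks*. For each block $b$, choose a $G$-set $Y_b$ isomorphic to the set of classes of its views. Each $\alpha\in b$ gives an equivariant map $\pi_\alpha$ from its orbit onto $Y_b$, whose fibers are the classes of $\alpha$. For $\alpha,\beta\in b$, we have $(x,y)\in\Lambda_{\alpha\beta}$ iff $\pi_\alpha(x)=\pi_\beta(y)$.

Suppose $Z\succeq0$. Given finitely supported $p\colon X\to\mathbb R$, put $s_{\alpha,t}=\sum_{\pi_\alpha(x)=t}p(x)$. Then
$$\sum_{x,y}p(x)p(y)K_Z(x,y)=\sum_b\sum_{t\in Y_b}\sum_{\alpha,\beta\in b}Z_{\alpha\beta}\,s_{\alpha,t}\,s_{\beta,t}\ge0 .$$

Conversely, suppose $K$ is positive semidefinite. Write $K(x,y)=\langle v_x,v_y\rangle$, where the $v_x$ span a dense subspace of a real Hilbert space $H$. The rule $\gamma v_x=v_{\gamma x}$ defines an orthogonal action of $G$. It is strongly continuous because stabilizers are open. For an open subgroup $V$, let $P_V$ be the orthogonal projection onto the space $H^V$ of $V$-fixed vectors.

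*Step 1: $P_V$ is a weak operator limit of elements of $V$.* The weak operator closure of the image of $V$ is compact, and $V$ acts on it continuously by left multiplication. Extreme amenability gives a fixed point $T$, which means $T=P_VT$. Also $P_V\gamma=P_V$ for $\gamma\in V$, so $P_VT=P_V$ in the limit. Thus $T=P_V$.

Operator multiplication is separately weakly continuous, so the weak closure of the image of $G$ is closed under products. It therefore contains all finite products of these projections.

*Step 2: $P_WP_V=P_{\langle V,W\rangle}$ for all open $V,W$.* Let $T=P_VP_WP_V$, a positive contraction, and let $\xi\in H^V$. The function $\gamma\mapsto\langle\gamma\xi,\xi\rangle$ is constant on double cosets of $V$, so it has finite range by (G1). By Step 1, all the numbers
$$\langle T^n\xi,\xi\rangle=\int_{[0,1]}t^n\,d\nu(t)\qquad(n\ge1)$$
lie in that range, where $\nu$ is the spectral measure of $T$ at $\xi$. If $\nu$ had mass in $(0,1)$, they would be strictly decreasing. So $\nu$ is concentrated on $\{0,1\}$, and $T^2\xi=T\xi$.

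As $T$ vanishes on $(H^V)^\perp$, it is an orthogonal projection. Its fixed vectors are those of $H^V\cap H^W$, so $T=P$, where $P=P_{\langle V,W\rangle}$. Finally,
$$(P_WP_V-P)^*(P_WP_V-P)=T-P=0 .$$
This proves the claim. In particular, the projections commute.

*Step 3: an orthogonal decomposition.* Define the projection
$$Q_V=P_V\prod_{W\supsetneq V}(1-P_W),$$
a finite product by (G1). If $V\ne V'$, then $W=\langle V,V'\rangle$ strictly contains one of them. The product $Q_VQ_{V'}$ then has both $P_VP_{V'}=P_W$ and $1-P_W$ as factors, so it is zero.

The space $H^V$ is spanned by the range of $Q_V$ and the spaces $H^W$ with $W\supsetneq V$. Induction on the number of overgroups gives $P_V=\sum_{W\supseteq V}Q_W$. Since $G_x$ fixes $v_x$, we obtain
$$K(x,y)=\sum_{W\supseteq G_x,\,G_y}\langle Q_Wv_x,Q_Wv_y\rangle.\tag{3}$$
Note also that $\gamma Q_W\gamma^{-1}=Q_{\gamma W\gamma^{-1}}$.

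*Step 4: the matrix $Z$.* For each block $b$, fix $t_b\in Y_b$ and let $W_b$ be its stabilizer. For $\alpha\in b$, put $u_\alpha=Q_{W_b}v_x$, where $\pi_\alpha(x)=t_b$. This does not depend on $x$, because $W_b$ is transitive on the fiber, commutes with $Q_{W_b}$, and fixes its range pointwise. Let $Z$ be the Gram matrix of the $u_\alpha$.

By (2), the groups $W$ in (3) correspond bijectively to the linked pairs $(\alpha,\beta)$ with $(x,y)\in\Lambda_{\alpha\beta}$. For such a pair, write $\pi_\alpha(x)=\pi_\beta(y)=\gamma t_b$. Then $W=\gamma W_b\gamma^{-1}$, so $Q_Wv_x=\gamma u_\alpha$ and $Q_Wv_y=\gamma u_\beta$. The corresponding summand of (3) is $Z_{\alpha\beta}$. Hence $K=K_Z$. ∎

**Theorem 4.** *Over any admissible universe, the following are equivalent:*

1. *$\mathrm{LIFT}_d(\Delta)$ is feasible.*
2. *$\Delta$ has a degree-$d$ pseudomodel.*
3. *$\Delta$ has no degree-$d$ refutation.*

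*Proof.* Lemma 1 shows that 2 and 3 are equivalent. If $(L,Z)$ is feasible, then $K_L$ is positive semidefinite by Lemma 5, so $L$ is a pseudomodel.

Conversely, the pseudomodels form a closed subset of a product of copies of $[-1,1]$, one for each monomial. The group $G$ preserves $\mathcal I$ and $\mathcal E$, and acts continuously on this compact set. If the set is nonempty, extreme amenability gives an invariant pseudomodel $L$. Lemma 5 then supplies $Z$. ∎

Under the hypotheses of Theorem 3, the existence of a degree-$d$ refutation of *any* weight thus reduces in polynomial time to semidefinite feasibility. With a weight bound we obtain our main result.

**Theorem 5.** *Let $\mathbb U$ be admissible and of finite VC dimension. For fixed $k$ and $d$, the problem $\mathrm{SOS}(\mathbb U,k,d)$ can be solved deterministically in a number of bit operations polynomial in $|\Delta|$ and $\log B$.*

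*Proof.* Construct $\mathrm{LIFT}_d(\Delta)$ by Theorem 3, and let $M=\max_{g\in\mathcal I}\|g\|_1$. By (2), $K_Z(x,x)$ is the sum of $Z_{\alpha\alpha}$ over the views on the orbit of $x$. So, after substituting $L(1)=1$, every feasible solution lies in the convex body
$$\mathcal K=\{(L,Z):\ |L(m)|\le1,\ \ Z\succeq0,\ \ Z_{\alpha\alpha}\le M\}.$$
Let $\eta(L,Z)$ be the largest absolute violation of the remaining equations of the program, and let $\eta^*$ be its minimum on $\mathcal K$. If there is no degree-$d$ refutation, then $\eta^*=0$ by Theorem 4.

Now take any point of $\mathcal K$, with violation $\eta$. By invariance, $|L(f)|\le\eta$ for all $f\in\mathcal E$, and every entry of $K_L-K_Z$ has absolute value at most $\eta$. Since $K_Z$ is positive semidefinite,
$$L(gp^2)\ge-\eta\,\|p\|_1^2$$
for every product allowed in (1). Applying $L$ to a refutation of weight at most $B$ gives $-1\ge-\eta B$. So $\eta^*\ge1/B$ whenever such a refutation exists.

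The function $\eta$ is a maximum of polynomially many rational affine functions. The body $\mathcal K$ has a polynomial-time separation oracle, and explicit inner and outer balls with data of polynomial bit length. The ellipsoid method [Grötschel et al., 1988] therefore estimates $\eta^*$ within $1/(3B)$ in time polynomial in $|\Delta|$ and $\log B$. Accept iff the estimate exceeds $1/(2B)$. ∎

### 4.6 Discussion of Tractability

Among admissible universes, Theorem 5 covers every tractable case unless P = NP.

**Theorem 6.** *If $\mathbb U$ is admissible and has infinite VC dimension, then $\mathrm{SOS}(\mathbb U,k,2)$ is NP-hard for some $k$. This holds even for linear constraints whose guards have at most one literal.*

*Proof.* Let the atomic formula $\varphi(\bar x;\bar y)$ shatter arbitrarily long sequences, and let $s\ge2$ bound the built-in arities. By Ramsey's theorem there are arbitrarily long shattered sequences in which all increasing subsequences of length $s$ have the same atomic type. There are finitely many such types, so one of them works for every length $n\ge s$. This fixed type determines the structure induced on $\bar c_1,\dots,\bar c_n$, which can therefore be written down in polynomial time. By homogeneity, every copy of the sequence is shattered.

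Given a CNF with $n$ variables and $r$ clauses, use these tuples as constants. Encode the literals of variable $i$ by $\varphi(\bar x;\bar c_i)$ and its negation. For each literal $\lambda$ of clause $j$, assert $\forall\,\lambda\supset R_j(\bar x)-1\ge0$. Also assert $\forall\ r-1-\sum_jR_j(\bar x)\ge0$.

If the CNF is satisfiable, some tuple $\bar a$ realizes a satisfying assignment. Then $r+1$ ground constraints at $\bar a$ sum to $-1$, a refutation of weight $r+1$. If it is unsatisfiable, setting $R_j(\bar a)$ to the truth value of clause $j$ at $\bar a$ gives a model. ∎

The Ramsey hypothesis is what justifies giving equivalent monomials the same value, and this step is unsound for some homogeneous universes. Over the cyclic order on $\mathbb Q$, consider the constraints $R(x,y)+R(y,x)=1$ for $x\ne y$ and $R(x,y)+R(y,z)+R(z,x)=2$ for cyclically ordered triples. The indicator of $x<y$ is a model. But all pairs of distinct names are equivalent under the automorphisms of the cyclic order, so an invariant pseudomodel would give $3/2=2$.

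Our results still cover the cyclic order, because its guards can be rewritten over $(\mathbb Q,<)$. The same holds for any relations definable in an admissible universe of finite VC dimension, once the constants are located in that universe.

## 5 Comparison to Other Models

Table 1 compares the closest sum-of-squares methods.

| Method | Domain | Products of expectations | Captures all refutations of a given degree |
|---|---|---|---|
| Juba [2019] | propositional | no | yes |
| Klep et al. [2023] | finitely many variables | yes | yes |
| Ge et al. [2025] | infinite, equality only | no | no (Example 2) |
| This paper | infinite, structured | yes | yes |

*Table 1: Sum-of-squares methods for reasoning about expectations.*

The method of Ge et al. remains sound, and its programs are smaller than ours. By Lemma 2 and Theorem 4, our program is infeasible whenever theirs is, at the same degree.

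Weighted first-order model counting answers a different question: it computes exact probabilities in one specified distribution. It has been extended to open universes [Belle, 2017] and, with two variables and a finite domain, to linear orders [Tóth and Kuželka, 2023]. We derive only the bounds provable at a given degree. In exchange, these hold for all distributions satisfying the knowledge base, and any fixed number of variables is allowed.

## 6 Future Work and Conclusion

Bounded-degree sum-of-squares reasoning over an admissible universe has an exact finite formulation, even with independence constraints. Finite VC dimension determines whether inference is tractable.

Three questions remain. First, our polynomial has a large exponent, and we have not tried to reduce it. Second, some finitely bounded homogeneous structures have no admissible expansion [arXiv:2612.28215], and our dichotomy says nothing about them. Third, a successor relation produces infinitely many orbits of pairs, so rules about the next time step call for a different approach.

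## Appendix A: Proof of Theorem 1

The construction uses the Erdős–Hajnal stepping-up method (see Graham et al. [1990]). It is an explicit dual form of a phenomenon found by Jakobsen [2015]: a random increasing tuple whose subtuples have nearly equal distributions needs a range of tower size.

A *balanced sum* of length $T$ is an expression
$$D(x_1,\dots,x_k)=\sum_{i=1}^T\big(R_i(x_{I_i})-R_i(x_{J_i})\big).$$
The $R_i$ are relation symbols of arity at least $2$, not necessarily distinct, and $I_i,J_i$ are increasing index sequences. We construct a balanced sum $D_k$, independent of $n$, with the following property. For each $n$, its symbols have $[0,1]$-valued interpretations on $\{0,\dots,t_{k-2}(n)-1\}$ under which $D_k\ge1/n$ on all increasing tuples.

The knowledge base is the single formula
$$\forall\,x_1<\dots<x_k\supset D_k-1/n\ge0 .$$
The interpretations give a model on any $t_{k-2}(n)$ names.

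**Base case.** For integers $0\le a<b$, let $\delta(a,b)$ be the position of the highest bit in which they differ, counting from $0$. For $a<b<c$, the numbers $\delta(a,b)$ and $\delta(b,c)$ are distinct, and $\delta(a,c)$ is their maximum. For $k=3$, interpret $R$ as $\delta/n$ on $\{0,\dots,2^n-1\}$. Then
$$D_3=\big(R(x_1,x_3)-R(x_1,x_2)\big)+\big(R(x_1,x_3)-R(x_2,x_3)\big)\ge1/n .$$

**Induction step.** Suppose $D_k$ has length $T$ and works on $N$ points. We build $D_{k+1}(x_0,\dots,x_k)$ on $2^N$ points. Call an increasing tuple of length at least $3$ *rising* if the values of $\delta$ on its consecutive pairs increase, and *falling* if they decrease. Both properties pass to subtuples of length at least $3$.

For each symbol $R$ of arity $r$, introduce symbols $R^+$ and $R^-$ of arity $r+1$. On a rising tuple, $R^+$ is $R$ applied to the sequence of consecutive $\delta$-values. On a falling tuple, $R^-$ is $R$ applied to the reverse of that sequence. All other values are $0$. Form $D^+$ and $D^-$ from $D_k$ by replacing each $R(x_{i_1},\dots,x_{i_r})$ with, respectively,
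$$R^+(x_0,x_{i_1},\dots,x_{i_r})\qquad\text{and}\qquad R^-(x_{k-i_r},\dots,x_{k-i_1},x_k).$$
Write $\delta_i=\delta(x_{i-1},x_i)$. On a rising tuple, $D^+=D_k(\delta_1,\dots,\delta_k)\ge1/n$ and $D^-=0$. On a falling tuple, $D^-=D_k(\delta_k,\dots,\delta_1)\ge1/n$ and $D^+=0$. On every tuple, $D^++D^-\ge-2T$.

To handle the remaining tuples, interpret a new symbol $A$ as the indicator of rising triples. For four increasing points, abbreviated $1,2,3,4$, the maximum rule gives
$$A(123)\le A(124),\qquad A(134)\le A(124),\qquad A(134)\le A(234).$$
The sum of the three nonnegative differences is balanced, and it is at least $1$ whenever $A(123)\ne A(234)$. Let $E$ be the total of these sums over all consecutive quadruples of $(x_0,\dots,x_k)$. Then $E\ge0$ always, and $E\ge1$ on tuples that neither rise nor fall. So
$$D_{k+1}=D^++D^-+(2T+1)E$$
has the required property.

**A refutation of small weight.** Let $T$ be the length of $D_k$, and partition $[-1,1]$ into intervals of length at most $1/(2nT)$. Take a sufficiently large finite set of names. By Ramsey's theorem, every assignment of values in $[-1,1]$ to its terms admits an increasing $k$-tuple on whose increasing subtuples each $R_i$ stays within one interval. On that tuple, $D_k\le1/(2n)$.

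By the minimax theorem, some convex combination $\Phi$ of ground instances of $D_k$ is at most $1/(2n)$ under every assignment. Since $\Phi$ is a linear form, this says $\|\Phi\|_1\le1/(2n)$. Hence $1-2n\Phi$ is a convex combination of the axioms $1$ and $1\pm\tau$. The identity
$$2n\,(\Phi-1/n)+(1-2n\Phi)=-1$$
is a refutation of weight $2n+1$. ∎
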